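\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\C}{\mathcal{C}}
\newcommand{\Cp}{\mathcal{C}_{\mathrm{perm}}}
\newcommand{\Cc}{\mathcal{C}_{\mathrm{cpl}}}
\newcommand{\Cs}{\mathcal{C}_{\mathrm{sep}}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\sloppy

\title{On a Coupled Outer Bound for Multiple Input Broadcast Packet Erasure Channels With Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a source that sends private messages to $K$ destinations over $M$ independent broadcast packet erasure subchannels, with feedback and long packets. We prove an outer bound that couples the $K!$ degraded channels behind the known permutation bound, and we extend it to relay networks. The coupled bound is never weaker, and it can be strictly tighter already for $M=2$ and $K=3$. It equals the capacity region, for every $M$ and $K$, when the destinations form two groups that are each physically degraded in the same order on all subchannels. We also show that, when all links are independent, the permutation bound exceeds the capacity region by a worst-case factor of $(1+o(1))\ln K/\ln\ln K$. The coupled bound is asymptotically exact along the rate direction that attains this factor.
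\end{abstract}

\section{Introduction}\label{sec:intro}

In a broadcast packet erasure channel (PEC) \cite{Dana06}, each transmitted packet reaches a random subset of the destinations and is lost at the others. Acknowledgments tell the source which subset it was, so overheard packets can serve as side information for later coded packets. A source with several frequency bands or interfaces has several such channels in parallel. It can then create side information on one subchannel and use it on another. This is the multiple input broadcast PEC with feedback. We write $M$ for the number of subchannels and $K$ for the number of destinations.

\subsection{Existing Work}

Without feedback, time sharing is optimal \cite{DH05}. With feedback and $M=1$, the capacity region was found for $K=2$ in \cite{GT09}. Wang \cite{Wang12} and Gatzianas, Georgiadis and Tassiulas \cite{GGT13} found it for $K=3$, for symmetric channels, and for independent links under a fairness condition on the rates. For general $M$, the case $K=2$ was solved by Wang and Love \cite{WL12} and Wang and Han \cite{WH14}, with linear codes described by sums and intersections of subspaces.

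For general $M$ and $K$, the best outer bound we know of is the \emph{permutation bound} of Geng, Do, Wu, Yuan, Li and Ding \cite[Theorem 1]{Geng}. Following Ozarow and Leung \cite{OL84}, it orders the destinations and gives each one the outputs of its predecessors. The resulting channel is physically degraded, so feedback does not help \cite{ElGamal78}. The same paper extends the bound to relay networks and shows that it gives the sum capacity of a family of channels with $M=K=2$.

A permutation bound for layered erasure channels appears in \cite{LTD19}. Two-receiver channels with memory are treated in \cite{HS16}, where the converse uses one set of auxiliary parameters per channel state. Polylogarithmic approximations of the cut-set bound in erasure networks are given in \cite{KV14}.

\subsection{Our Contribution}

The permutation bound lets every ordering of the destinations divide the subchannels in its own way. We show that one monotone set function per subchannel must govern all these divisions. This gives the following results, whose converse parts hold for all codes, linear or not.

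\begin{enumerate}
\item We obtain a \emph{coupled bound} for all $M$ and $K$ (Theorem~\ref{thm:outer}) and a version for relay networks (Theorem~\ref{thm:network}). They imply Theorems 1 and 2 of \cite{Geng}. The first improvement is strict for a channel with $(M,K)=(2,3)$, the smallest possible size.

\item The coupled bound is the capacity region whenever the destinations form two degraded chains (Theorem~\ref{thm:chains}). The numbers $M$ and $K$ are arbitrary, and so is the correlation between the two chains within a subchannel. The case of one destination per chain is the result of \cite{WH14}.

\item For independent links, the worst-case ratio of the permutation bound to the capacity region is $(1+o(1))\ln K/\ln\ln K$ (Theorem~\ref{thm:gap}). If fully correlated subchannels are allowed as well, this is also the largest possible gain from coding across subchannels.
\end{enumerate}

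We do not claim that the coupled bound is tight for every channel.

\subsection{Organization}

Section~\ref{sec:model} fixes the model. Sections~\ref{sec:outer} and \ref{sec:network} prove the outer bounds for channels and for networks. Section~\ref{sec:tight} contains the capacity theorem and the worst-case analysis, and Section~\ref{sec:conclusion} gives concluding remarks.

\section{System Model}\label{sec:model}

\subsection{Multiple Input Broadcast Packet Erasure Channels}

Let $[K]=\{1,\dots,K\}$ be the set of destinations. In each slot the source sends one $\ell$-bit packet on each subchannel $m\in[M]$. This packet is received exactly by a random set $S_m\subseteq[K]$. The reception sets are independent across slots and subchannels and independent of the messages. The law of $S_m$ is arbitrary and does not change with time. Put
\[
p_m(A)\triangleq\Pr(S_m\cap A\ne\emptyset).
\]
The source learns the reception sets at the end of each slot. A subchannel has \emph{independent links} if the events $\{k\in S_m\}$ are independent. It is \emph{fully correlated} if $S_m$ is always either empty or one fixed set.

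The messages $W_1,\dots,W_K$ are independent and uniform, and destination $k$ wants $W_k$. Rates are measured in packets per slot. As in \cite{Wang12}, packets may be long. Precisely, $\R=(R_1,\dots,R_K)\ge0$ is achievable if for every $\epsilon>0$, all large $\ell$ and then all large $n$, some $n$-slot code has rates at least $R_k-\epsilon$ and error probability at most $\epsilon$. The set $\C$ of achievable tuples is the capacity region. It is closed and convex.

Long packets are used only for achievability. They allow the source to forward a bounded number of control bits per slot, by retransmission, at a rate loss of $O(1/\ell)$. In particular, the destinations may be assumed to know all reception sets when they decode. A destination that never receives anything has rate zero and needs no control bits.

Let $\C_m$ be the capacity region of subchannel $m$ alone. Coding separately on the subchannels achieves $\Cs\triangleq\C_1+\dots+\C_M$. The permutation bound $\Cp$ of \cite{Geng} is the set of $\R\ge0$ such that, for every permutation $\pi$ of $[K]$, there are time shares $x_{mj}\ge0$ with $\sum_jx_{mj}\le1$ and
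\begin{equation}\label{eq:perm}
R_{\pi(j)}\le\sum_{m=1}^M p_m(\pi([j]))\,x_{mj},\qquad j\in[K].
\end{equation}

\subsection{Broadcast Packet Erasure Relay Networks}

A network has a node set $\mathcal V$ containing a source $s$ and destinations $d_1,\dots,d_K$. Subchannel $m$ has a transmitter $o(m)\in\mathcal V$ and a reception set $S_m\subseteq\mathcal V\setminus\{o(m)\}$, with the same independence assumptions and the same notation $p_m$ as above. We let every node learn all reception sets after each slot, which can only enlarge the capacity region. A packet sent by a node other than $s$ is a function of the reception sets and of that node's received packets in earlier slots.

\section{Coupled Outer Bound for Multiple Input PECs with Feedback}\label{sec:outer}

Let $\Cc$ be the set of $\R\ge0$ for which there are nondecreasing set functions $f_m:2^{[K]}\to[0,1]$, with $f_m(\emptyset)=0$ and $f_m([K])=1$, such that
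\begin{equation}\label{eq:cpl}
R_k\le\sum_{m=1}^M p_m(A\cup\{k\})\bigl(f_m(A\cup\{k\})-f_m(A)\bigr)
\end{equation}
for all $A\subseteq[K]$ and $k\notin A$.

\begin{theorem}\label{thm:outer}
For every multiple input broadcast PEC with feedback, $\C\subseteq\Cc\subseteq\Cp$.
\end{theorem}

Informally, $f_m(A)$ is the fraction of a packet on subchannel $m$ that is already determined by the messages and past outputs of the destinations in $A$. The side information in the proof is that of \cite{OL84,Wang12,Geng}. The gain comes from the fact that this fraction does not depend on how $A$ is ordered.

\begin{IEEEproof}
Take an $n$-slot code with rates $\R$ and error probability $\epsilon$. Fix any randomness of the code at its best value. Number the $nM$ transmissions slot by slot. Let $X_\tau$ be the packet of transmission $\tau$, let $S^\tau$ list the first $\tau$ reception sets, and let $Y_B^\tau$ list those of the first $\tau$ packets that reach some member of $B$. Write $W_A=(W_k)_{k\in A}$. Define $u_m(B,A)$ as the average of
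\[
\ell^{-1}H(X_\tau\mid W_A,Y_B^{\tau-1},S^{\tau-1})
\]
over the $n$ transmissions on subchannel $m$. This number lies in $[0,1]$ and is nonincreasing in both $A$ and $B$.

Let $k\in B$ and $k\notin A$. Fano's inequality gives
\[
(1-\epsilon)n\ell R_k-1\le I(W_k;Y_B^{nM},S^{nM}\mid W_A).
\]
Expand the right side by the chain rule over $\tau$. The $\tau$th reception set is independent of $(W_{[K]},S^{\tau-1})$, and this pair determines $X_1,\dots,X_\tau$. So a transmission $\tau$ on subchannel $m$ contributes exactly
\[
p_m(B)\,I(W_k;X_\tau\mid W_A,Y_B^{\tau-1},S^{\tau-1}).
\]
Divide by $n\ell$ and take a sequence of codes with $n\to\infty$ and $\epsilon\to0$, passing to a subsequence on which all $u_m(B,A)$ converge. For any achievable $\R$ we get
\begin{equation}\label{eq:basic}
R_k\le\sum_m p_m(B)\bigl(u_m(B,A)-u_m(B,A\cup\{k\})\bigr).
\end{equation}

Set $f_m(\emptyset)=0$ and $f_m(A)=1-u_m(A,A)$ for $A\ne\emptyset$. Then $f_m$ is nondecreasing and $f_m([K])=1$. With $B=A\cup\{k\}$ we have $u_m(B,A)\le1-f_m(A)$, so \eqref{eq:basic} implies \eqref{eq:cpl}. Finally, \eqref{eq:cpl} implies \eqref{eq:perm} with $x_{mj}=f_m(\pi([j]))-f_m(\pi([j-1]))$.
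\end{IEEEproof}

The two bounds agree when $K=2$, because $f_m(\{1\})$ and $f_m(\{2\})$ can be chosen separately for the two permutations. They also agree when $M=1$. To see this, given $\R\in\Cp$ and $A\ne[K]$, let $f_1(A)$ be the maximum of $\sum_jR_{k_j}/p_1(\{k_1,\dots,k_j\})$ over all orderings $k_1,k_2,\dots$ of $A$, with $0/0=0$.

For $M=2$ and $K=3$ they can differ. Let $S_1$ equal $\{1,2,3\}$, $\{2\}$, $\{3\}$ with probabilities $\frac14,\frac12,\frac14$. Let $S_2$ have the same law with destinations 2 and 3 exchanged. Then $(\frac1{16},\frac34,\frac34)\in\Cp$. Indeed, if 2 precedes 3 in $\pi$, give subchannel 1 to destination 2, three quarters of subchannel 2 to destination 3, and the remaining quarter to destination 1. The other case is symmetric.

On the other hand, put $y_m=f_m(\{1\})$. The constraints \eqref{eq:cpl} along the orders $1,2,3$ and $1,3,2$ give
\begin{align*}
4R_1&\le y_1+y_2,\\
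4R_2+2R_3&\le3(1-y_1)+2(1-y_2),\\
2R_2+4R_3&\le2(1-y_1)+3(1-y_2).
\end{align*}
Hence $10R_1+3R_2+3R_3\le5$ on $\Cc$, and the point above violates this inequality.

\section{Coupled Outer Bound for Relay Networks}\label{sec:network}

The proof of Theorem~\ref{thm:outer} never uses that $B$ consists of destinations. Letting $B$ range over the cuts of a network couples the cuts as well as the permutations.

\begin{theorem}\label{thm:network}
Suppose $\R$ is achievable in a broadcast packet erasure relay network with feedback. Then there are numbers $u_m(B,A)\in[0,1]$, for $B\subseteq\mathcal V\setminus\{s\}$ and $A\subseteq[K]$, which are nonincreasing in $B$ and in $A$, vanish when $o(m)\in B$, and satisfy \eqref{eq:basic} whenever $d_k\in B$ and $k\notin A$.
\end{theorem}

\begin{IEEEproof}
Define $u_m$ as before. By induction on time, the messages and $S^{\tau-1}$ still determine $X_1,\dots,X_\tau$, so the derivation of \eqref{eq:basic} is unchanged. If $o(m)\in B$, then $X_\tau$ is a function of $(Y_B^{\tau-1},S^{\tau-1})$, and so $u_m(B,A)=0$.
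\end{IEEEproof}

To compare with \cite[Theorem 2]{Geng}, take cuts $B_1\subseteq\dots\subseteq B_N$ and sets $\emptyset=A_0\subseteq\dots\subseteq A_N$ with $d_k\in B_j$ for all $k\in A_j$. Put $x_{mj}=u_m(B_j,A_{j-1})-u_m(B_j,A_j)$. Monotonicity gives $\sum_jx_{mj}\le1$, and summing \eqref{eq:basic} gives
\begin{equation}\label{eq:cuts}
\sum_{k\in A_j\setminus A_{j-1}}R_k\le\sum_{m:\,o(m)\notin B_j}p_m(B_j)\,x_{mj}.
\end{equation}

Now fix an order of the $N$ sinks built in \cite[Section IV]{Geng}. Let $A_j$ index the destinations in the first $j$ sinks. Let $B_j$ consist of the components among these sinks and all nodes deleted in steps 2--4 of that construction. Every edge entering $B_j$ starts at a node $v$ on the source side of the cut used there. The probability that $v$ reaches $B_j$ is at most the sum of the probabilities that its two copies $v_a,v_b$ reach the first $j$ sinks. Giving both copies the time shares of $v$ in \eqref{eq:cuts} recovers the bound of \cite{Geng}.

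\section{Tightness of the Outer Bounds}\label{sec:tight}

We first show that the coupled bound is exact for a class of channels with any number of destinations. We then determine how far the permutation bound can be from capacity.

\subsection{Two Degraded Chains}

Destination $j$ \emph{dominates} destination $i$ if $\Pr(i\in S_m,\ j\notin S_m)=0$ for every $m$. The destinations \emph{form two chains} if they can be labeled $1,\dots,\alpha$ and $1',\dots,\beta'$ so that each dominates its predecessors in its own list. An example is two clusters of receivers in which each cluster sees one fading level per subchannel and each receiver has its own decoding threshold. The channel at the end of Section~\ref{sec:outer} is another. Write
\[
A_{a,b}=\{1,\dots,a\}\cup\{1',\dots,b'\}.
\]

\begin{theorem}\label{thm:chains}
If the destinations form two chains, then $\C=\Cc$ for all $M$ and $K$, and binary linear codes achieve this region. It suffices to define $f_m$ on the sets $A_{a,b}$ and to impose \eqref{eq:cpl} when both $A$ and $A\cup\{k\}$ are of this form. Thus $\C$ is given by a linear program of size $O(MK^2)$.
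\end{theorem}

In particular, for $M=1$ the permutation bound is the capacity region of every two-chain channel. Our code draws coding vectors from subspaces determined by the feedback, an idea used for two destinations in \cite{WL12,WH14}. Here the subspaces are read off from the level sets of $f_m$.

\begin{IEEEproof}
The converse is Theorem~\ref{thm:outer}. For achievability, let $\R$ and $f_m$ satisfy the stated constraints. Put $F_m(a,b)=\lfloor\ell f_m(A_{a,b})\rfloor$ and $\tilde R_k=\max(\ell R_k-M,0)$. For $1\le a\le\alpha$ and $0\le b\le\beta$,
\begin{equation}\label{eq:drift}
\tilde R_a\le\sum_m p_m(A_{a,b})\bigl(F_m(a,b)-F_m(a-1,b)\bigr),
\end{equation}
and symmetrically for the second chain. We will deliver $\lceil n\tilde R_k\rceil$ bits to each destination $k$ in $n+o(n)$ \emph{rounds}. A round uses subchannels $1,\dots,M$ one after another, with feedback after each use.

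This suffices. Run $M$ copies of the scheme, with copy $i$ starting in slot $i$ and making one transmission per slot. The copies never use the same subchannel in the same slot, and together they deliver $\tilde R_k-o(1)$ bits per slot. Then let $\ell\to\infty$.

\emph{The code.} Let $V$ be the space of linear forms over $GF(2)$ in the message bits, and let $\Omega_k$ be the subspace of forms in the bits of $W_k$. Let $U_k$ be the span of the forms received so far by destination $k$. Define
\begin{align*}
P_a&=\Omega_1+\dots+\Omega_a+U_a,\\
Q_b&=\Omega_{1'}+\dots+\Omega_{b'}+U_{b'},
\end{align*}
with $P_0=Q_0=0$ and $P_{\alpha+1}=Q_{\beta+1}=V$. By domination, both sequences are nested at all times. On subchannel $m$, bit $i\in[\ell]$ of the packet is the value of the form
\begin{equation}\label{eq:code}
x_i=\sum_{(a,b):\,F_m(a,b)<i}v_{i,a,b}.
\end{equation}
Here $0\le a\le\alpha$ and $0\le b\le\beta$. The vectors $v_{i,a,b}$ are drawn independently for each transmission, with $v_{i,a,b}$ uniform on the current space $P_{a+1}\cap Q_{b+1}$.

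\emph{One transmission.} The code treats the two chains symmetrically, so we analyze a fixed destination $a$ of the first chain. For $0\le b\le\beta+1$ put
\[
E_b=U_a+P_{a-1}+Q_b,\qquad r_b=\dim\bigl((\Omega_a+E_b)/E_b\bigr).
\]
Each $r_b$ is nonincreasing in time, and $r_{\beta+1}=0$. Since $\Omega_a+E_b=P_a+E_b$, we also have
\[
r_b=\dim P_a-\dim(P_a\cap E_b).
\]
Fix $b\le\beta$. As $U_a+P_{a-1}\subseteq P_a$, the modular law gives
\[
P_a\cap E_{b+1}=U_a+P_{a-1}+(P_a\cap Q_{b+1}).
\]
Hence the image of $P_a\cap Q_{b+1}$ in $V/E_b$ equals that of $P_a\cap E_{b+1}$ and has dimension $r_b-r_{b+1}$.

Let $\Delta=n^{2/3}$. Call a transmission \emph{$b$-ready} if $r_b-r_{b+1}\ge\Delta$ just before it. Consider such a transmission on subchannel $m$, and the indices
\[
I=\{i:F_m(a-1,b)<i\le F_m(a,b)\}.
\]
For $i\in I$, every term $v_{i,\bar a,\bar b}$ of \eqref{eq:code} has $\bar a<a$ or $\bar b<b$, because $F_m$ is nondecreasing. Therefore
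\begin{equation}\label{eq:inside}
x_i\in P_a+Q_b\subseteq\Omega_a+E_b.
\end{equation}
Moreover, $x_i$ contains the term $v_{i,a-1,b}$, which is uniform on $P_a\cap Q_{b+1}$ and independent of all other terms. So any given nonempty sum of the $x_i$, $i\in I$, lies in $E_b$ with probability at most $2^{-\Delta}$. Except with probability $2^{\ell-\Delta}$, these forms are linearly independent modulo $E_b$.

If $S_m$ meets $A_{a,b}$, then by domination it contains $a$ or $b'$, so the forms are added to $E_b$. By \eqref{eq:inside}, the transmission therefore lowers $r_b$ by at least
\begin{equation}\label{eq:gain}
\mathbf 1\{S_m\cap A_{a,b}\ne\emptyset\}\bigl(F_m(a,b)-F_m(a-1,b)\bigr).
\end{equation}

\emph{All transmissions.} For fixed $\ell$, the following two statements hold for all destinations and all $b$, with probability tending to one as $n\to\infty$.
\begin{enumerate}
\item Every $b$-ready transmission lowers $r_b$ by at least \eqref{eq:gain}. This follows from the union bound.
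\item For all $0\le t_0\le t\le n$, the sum of \eqref{eq:gain} over all transmissions in rounds $t_0+1,\dots,t$ is at least $(t-t_0)\tilde R_a-\Delta$. This follows from \eqref{eq:drift}, Hoeffding's inequality and the union bound, since the terms are independent and lie in $[0,\ell]$.
\end{enumerate}
Assume both, and take $n$ so large that $\Delta\ge\tilde R_a+1$. Let $r_b[t]$ be the value of $r_b$ after round $t$. We show by downward induction on $b$ that, for all $0\le t\le n$,
\begin{equation}\label{eq:induct}
r_b[t]\le(n-t)\tilde R_a+3(\beta+1-b)\Delta.
\end{equation}
This is clear for $b=\beta+1$. For $b\le\beta$, let $t_0\le t$ be the last round containing a transmission that is not $b$-ready. By monotonicity in time and the induction hypothesis,
\begin{align*}
r_b[t_0]&\le r_{b+1}[t_0-1]+\Delta\\
&\le(n-t_0)\tilde R_a+3(\beta-b)\Delta+2\Delta.
\end{align*}
If there is no such round, put $t_0=0$. The last bound still holds, because $r_b[0]\le\lceil n\tilde R_a\rceil$. All transmissions in rounds $t_0+1,\dots,t$ are $b$-ready, so
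\[
r_b[t]\le r_b[t_0]-(t-t_0)\tilde R_a+\Delta.
\]
This proves \eqref{eq:induct}.

\emph{Decoding.} By \eqref{eq:induct}, $r_0[n]=O(n^{2/3})$. The source delivers to destination $a$, by retransmission, $r_0[n]$ forms that span $\Omega_a$ modulo $E_0$. Doing this for all destinations takes $o(n)$ rounds with probability tending to one. Afterwards
\[
\Omega_a\subseteq U_a+\Omega_1+\dots+\Omega_{a-1}\qquad\text{for every }a.
\]
Since $U_1\subseteq\dots\subseteq U_\alpha$, induction on $a$ gives $\Omega_a\subseteq U_a$. The same holds in the second chain. Finally, fix the randomness of the encoder at its best value. The forms are then determined by the reception sets, so every destination can decode.
\end{IEEEproof}

\subsection{The Worst-Case Gap of the Permutation Bound}

Put $\gamma_K=\ln K/\ln\ln K$. Below, every $o(1)$ depends on $K$ only.

\begin{theorem}\label{thm:gap}
As $K\to\infty$, the following hold.
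\begin{enumerate}
\item[(a)] For any $M$, if each subchannel has independent links or is fully correlated, then
\[
\Cp\subseteq(1+o(1))\gamma_K\,\Cs\subseteq(1+o(1))\gamma_K\,\C.
\]
\item[(b)] There are a channel with $M\le K^2$ subchannels, all with independent links, and a point $\R\in\Cp$ such that $\theta\R\in\Cc$ only if $\theta\le(1+o(1))/\gamma_K$.
\item[(c)] There is a channel with two subchannels, one with independent links and one fully correlated, whose sum capacity is $(1+o(1))\gamma_K$ times the largest sum rate in $\Cs$.
\end{enumerate}
\end{theorem}

By (a) and (b), the coupled bound is within a factor $1+o(1)$ of capacity along the direction $\R$ of part (b).

We use one known result \cite{Wang12,GGT13}. Suppose a single subchannel has $N$ destinations and $p(A)=\bar p(|A|)>0$ for all $A\ne\emptyset$. Then all destinations can simultaneously have the rate
\begin{equation}\label{eq:sym}
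\Bigl(\sum_{j=1}^N1/\bar p(j)\Bigr)^{-1}.
\end{equation}
We write $h_N=\sum_{j=1}^N1/j$, and note that for $\eta\in[0,1]$,
\begin{equation}\label{eq:elem}
\frac{j\eta}{1+j\eta}\le1-(1-\eta)^j\le j\eta.
\end{equation}

\begin{lemma}\label{lem:virtual}
Consider one subchannel with independent links, and a nonempty set $B$ of destinations with reception probabilities $p_k>0$. Let $\sigma=\sum_{k\in B}p_k$, and let $N\ge|B|$ be an integer. Then the destinations $k\in B$ can simultaneously have rates at least $(p_k-\sigma/N)/(\sigma+h_N)$.
\end{lemma}

\begin{IEEEproof}
We simulate $N$ virtual destinations that receive independently with probability $\sigma/N$. Destination $k$ hosts $\lfloor Np_k/\sigma\rfloor$ of them, and any others are dummies. The probability that some virtual destination hosted by $k$ receives a packet is at most $p_k$. So, after the feedback, the source can draw the virtual receptions with the right law in such a way that $k$ has every packet that its virtual destinations receive. Independence across hosts follows from independence of the links. The virtual receptions are forwarded as control bits. By \eqref{eq:sym} and \eqref{eq:elem}, each virtual destination can have rate $(\sigma/N)/(\sigma+h_N)$.
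\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:gap}(a)]
Fix weights $\mu_k\ge0$, and let $c_m$ be the maximum of $\sum_k\mu_kR_k$ over $\C_m$. The region $\Cs$ is compact, convex and closed under decreasing the rates. So it is enough to show that $\sum_k\mu_kR_k\le(1+o(1))\gamma_K\sum_mc_m$ for all $\R\in\Cp$.

\emph{Random weights.} Put $\lambda=\ln K$ and $D=\lfloor\lambda/(\ln\lambda)^2\rfloor$. Let $\xi_1,\dots,\xi_K\in[D]$ be independent, with $\Pr(\xi_k\ge j)=1/j$ for $j\in[D]$. Then $\E\xi_k=h_D=(1+o(1))\ln\lambda$. Define
\[
A(x)=\{k:\mu_k\xi_k\ge x\},
\]
where $x$ ranges over the at most $KD$ numbers $j\mu_k$. Apply \eqref{eq:perm} to a permutation that sorts the $\mu_k\xi_k$ in decreasing order, multiply by these weights, and take expectations. This gives
\[
h_D\sum_k\mu_kR_k\le\sum_m\E\max_x\,x\,p_m(A(x)).
\]
It remains to prove, for each subchannel, that
\begin{equation}\label{eq:goal}
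\E\max_x\,x\,p(A(x))\le(1+o(1))\lambda c,
\end{equation}
where we drop the index $m$. Write $p_k=p(\{k\})$. Serving only destination $k$ shows that $\mu_kp_k\le c$. If the subchannel is fully correlated, or if $c=0$, it follows that $x\,p(A(x))\le Dc$, which gives \eqref{eq:goal}. So assume independent links and $c>0$. Values $x\le\lambda c$ contribute at most $\lambda c$ to the maximum.

\emph{A fixed threshold.} Fix $x>\lambda c$. Only destinations in
\[
B_x=\{k:\mu_k\ge x/D,\ p_k>0\}
\]
can contribute to $p(A(x))$. For them put $\nu_k=\min(\mu_k,x)$. Then $x/D\le\nu_k\le x$ and $\Pr(k\in A(x))\le\nu_k/x$.

For nonempty $B\subseteq B_x$, let $w(B)=\sum_{k\in B}\nu_kp_k$. Lemma~\ref{lem:virtual} with $N=|B|D^2$ gives
\[
c(\sigma+h_N)\ge w(B)-x\sigma/D^2.
\]
Since $\sigma\le Dw(B)/x$ and $x>\lambda c$, we obtain $(1-1/D-D/\lambda)\,w(B)\le ch_N$. That is,
\begin{equation}\label{eq:mass}
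w(B)\le(1+o(1))\,c\,h_{|B|D^2}.
\end{equation}

Call $k\in B_x$ \emph{heavy} if $xp_k>c/\lambda$, and \emph{light} otherwise. A heavy destination has $\nu_kp_k>c/\lambda^2$. A set $B$ of $\lceil\lambda^3\rceil$ heavy destinations would have $w(B)>c\lambda$, whereas \eqref{eq:mass} gives $w(B)=O(c\ln\lambda)$. For large $K$ there are thus fewer than $\lceil\lambda^3\rceil$ heavy destinations, and \eqref{eq:mass} yields
\begin{equation}\label{eq:heavy}
\sum_{k\text{ heavy}}xp_k\le D\sum_{k\text{ heavy}}\nu_kp_k=O(cD\ln\lambda)=o(\lambda c).
\end{equation}
The contribution of the light destinations is at most
\[
Z_x=\sum_{k\text{ light}}xp_k\,\mathbf 1\{k\in A(x)\}.
\]
Its terms are independent and lie in $[0,c/\lambda]$. By \eqref{eq:mass}, $\E Z_x\le(1+o(1))\lambda c$.

\emph{All thresholds.} Put $\zeta=\sqrt\lambda/c$. For $y\in[0,c/\lambda]$ we have $e^{\zeta y}\le1+(1+\lambda^{-1/2})\zeta y$. Hence $\ln\E e^{\zeta Z_x}\le(1+o(1))\zeta\lambda c$. Jensen's inequality now gives
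\begin{align*}
\E\max_{x>\lambda c}Z_x&\le\zeta^{-1}\ln\sum_{x>\lambda c}\E e^{\zeta Z_x}\\
&\le\zeta^{-1}\ln(KD)+(1+o(1))\lambda c\\
&=(1+o(1))\lambda c.
\end{align*}
The same estimate holds if the constant $\lambda c$ is included as one more term of the maximum. Together with \eqref{eq:heavy}, this proves \eqref{eq:goal}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:gap}(b)]
Let $N$ be the largest prime not exceeding $K/\lceil\ln K\rceil$, and let $L=\lceil\ln N\rceil$. By Bertrand's postulate, $\ln N=(1+o(1))\ln K$. Form $L$ groups $G_1,\dots,G_L$ of destinations, each labeled by $\mathbb Z_N$. Any remaining destinations receive nothing and have rate zero. Put
\[
M=N^2+L,\qquad\delta=\frac1{MN^3},\qquad\rho=\frac{1-1/N}{1+\ln L},
\]
and $\eta_g=\delta^{L+1-g}$ for $g\in[L]$. There are two kinds of subchannels, both with independent links.
\begin{itemize}
\item For each $g\in[L]$, a \emph{group subchannel} reaches each member of $G_g$ with probability $\eta_g$, and nobody else.
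\item For each $(a,b)\in\mathbb Z_N^2$, a \emph{line subchannel} has one member in each group, namely $a+bg\in G_g$. It reaches that member with probability $2\rho\eta_g/N$, and it reaches no nonmember.
\end{itemize}
Let $R_k=\rho\eta_g$ for $k\in G_g$.

\emph{The permutation bound contains $\R$.} Fix $\pi$. Call the $j$th member of a group in the order $\pi$ \emph{early} if $j\le N/L$, and \emph{late} otherwise. For the $j$th member of $G_g$, the coefficient of its group subchannel in \eqref{eq:perm} is at least $j\eta_g(1-1/N)$, by \eqref{eq:elem}. A time share of $1/(j(1+\ln L))$ therefore supports its rate. These shares sum to at most one over the late members.

Divide each line subchannel equally among its early members. An early $k\in G_g$ lies on $N$ lines, and these lines contain each destination of the other groups exactly once. So they have on average at most $1+(L-1)/L\le2$ early members. By convexity of $1/y$, the shares of $k$ sum to at least $N/2$. Each share has coefficient at least $2\rho\eta_g/N$, so they support the rate $\rho\eta_g$. Thus $\R\in\Cp$.

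\emph{The coupled bound.} Suppose $\theta\R\in\Cc$, with functions $f_m$. Put $G_{<g}=G_1\cup\dots\cup G_{g-1}$ and
\[
z_{mg}=f_m(G_{<g}\cup G_g)-f_m(G_{<g}),
\]
so that $\sum_gz_{mg}\le1$. Fix $g$ and order $G_g$ uniformly at random. Let $A_j$ consist of $G_{<g}$ and the first $j$ members of $G_g$. Divide the constraint \eqref{eq:cpl} for the step from $A_{j-1}$ to $A_j$ by $j\eta_g$, and sum over $j\in[N]$. The increments of $f_m$ are nonnegative and sum to $z_{mg}$, so
\begin{equation}\label{eq:harm}
\theta\rho h_N\le\sum_mz_{mg}\max_{j\in[N]}\frac{p_m(A_j)}{j\eta_g}.
\end{equation}

Every link to $G_{<g}$ has reception probability at most $\delta\eta_g$. Therefore
\[
p_m(A_j)\le p_m(A_j\cap G_g)+N^2\delta\eta_g.
\]
The second term adds at most $MN^2\delta=1/N$ to \eqref{eq:harm}. For the first term, the group subchannel of $G_g$ contributes at most $1$, and the other group subchannels contribute nothing. A line $m$ whose member in $G_g$ has position $J$ contributes at most $2\rho z_{mg}/(NJ)$.

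The number $z_{mg}$ does not depend on the random order; this is where the coupling is used. Since $\E[1/J]=h_N/N$, we get
\[
\theta\rho h_N\le1+\frac1N+\frac{2\rho h_N}{N^2}\sum_{\text{lines }m}z_{mg}.
\]
Averaging over $g$ gives
\[
\theta\rho h_N\le1+\frac1N+\frac{2\rho h_N}{L}=1+o(1).
\]
As $\rho h_N=(1+o(1))\gamma_K$, the claim follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:gap}(c)]
Let $\lambda=\ln K$. The first subchannel reaches each destination independently with probability $\eta=K^{-2}$. The second reaches all destinations with probability $\kappa=K\eta/(\lambda\ln\lambda)$, and none otherwise. Averaging the permutation bound over $\pi$ shows that the first subchannel alone has sum capacity at most $K\eta/h_K$. So every sum rate in $\Cs$ is at most
\[
K\eta/h_K+\kappa=(1+o(1))K\eta/\lambda.
\]
Now send the same packet on both subchannels. This gives a single symmetric channel with
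\[
\bar p(j)=1-(1-\kappa)(1-\eta)^j\ge(1-o(1))(\kappa+j\eta).
\]
We have $\sum_{j=1}^K(\kappa+j\eta)^{-1}\le\eta^{-1}\ln(1+K\eta/\kappa)$. So \eqref{eq:sym} gives a sum rate of at least $(1-o(1))K\eta/\ln\lambda$. The ratio of the two sum rates is at least $(1-o(1))\gamma_K$, and part (a) gives the matching upper bound.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}

With several subchannels and three or more destinations, the degraded channels obtained from different permutations constrain one another. Accounting for this gives an outer bound that is the capacity region for two degraded chains of any length. For independent links, it improves on the permutation bound by a factor of up to $(1+o(1))\ln K/\ln\ln K$, and no outer bound can improve on it by more. When the destinations do not form two chains, the exact capacity region is not determined here, even for $K=3$ and $M=2$.

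\end{document}
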